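# Singular value bounds for the perturbation of orthogonal projections: sharpness and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a matrix $A$ is replaced by $B$, the orthogonal projections onto its column and row spaces may move. Xu bounded their combined Frobenius deviation by means of $B-A$ and $B^\dagger-A^\dagger$, with weights involving the extreme singular values of $A$ and $B$. We study how far one can go with the singular values of the two differences and no such weights. For arbitrary ranks, multiplying them in the same order gives an upper bound, and multiplying them in opposite orders gives a lower bound. For equal ranks and positive singular values of even multiplicity, the lower bound is best possible. So is the upper bound, provided that $\|B-A\|_2\|B^\dagger-A^\dagger\|_2\le1$. For general data, we prove that it is NP-hard to compute the best upper (lower) bound implied by upper (lower) estimates of these singular values. For the upper bound this holds even for arbitrarily small perturbations. Explicit formulas approximate both best bounds within absolute constant factors.

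## 1 Introduction

Least squares solvers, regularization methods, and low-rank approximations rely on the orthogonal projections onto the column and row spaces of a matrix. Since the matrix usually carries errors, one would like to know how far these projections can move, and also how far they must move.

Write $\mathbb C_r^{m\times n}$ for the complex $m\times n$ matrices of rank $r$. For a matrix $M$, let $M^\dagger$ be its Moore–Penrose inverse, let $P_M=MM^\dagger$, and let $\sigma(M)$ list its singular values in nonincreasing order. Given $A\in\mathbb C_r^{m\times n}$ and $B\in\mathbb C_s^{m\times n}$ with $r,s\ge1$, put
$$E=B-A,\qquad \widetilde E=B^\dagger-A^\dagger,\qquad \mathscr C=\|P_B-P_A\|_F^2+\|P_{B^*}-P_{A^*}\|_F^2 .$$

Sun [9] proved that $\|P_B-P_A\|_F^2\le(\|A^\dagger\|_2^2+\|B^\dagger\|_2^2)\|E\|_F^2$. For $s=r$, Chen, Chen, and Li [2] obtained the combined estimate
$$\mathscr C\le\frac{4\|A^\dagger\|_2^2\|B^\dagger\|_2^2}{\|A^\dagger\|_2^2+\|B^\dagger\|_2^2}\|E\|_F^2 .\tag{1.1}$$
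Li et al. [6] subtracted from its right-hand side a multiple of $\|A^\dagger EB^\dagger\|_F^2+\|B^\dagger EA^\dagger\|_F^2$.

Xu [11] sharpened these results by using $\widetilde E$ as well, and he added lower bounds. For $\lambda,\mu\in[0,1]$, let
$$\begin{aligned}\Phi(\lambda)&=\lambda\big(\|E\|_F^2-\|A\widetilde EB\|_F^2\big)+(1-\lambda)\big(\|\widetilde E\|_F^2-\|B^\dagger EA^\dagger\|_F^2\big),\\ \Psi(\mu)&=\mu\big(\|E\|_F^2-\|B\widetilde EA\|_F^2\big)+(1-\mu)\big(\|\widetilde E\|_F^2-\|A^\dagger EB^\dagger\|_F^2\big).\end{aligned}$$
Theorems 3.6 and 3.7 of [11] give
$$\frac{\Phi(\lambda)+\Psi(\mu)}{c_+}\le\mathscr C\le\frac{\Phi(\lambda)+\Psi(\mu)}{c_-},\tag{1.2}$$
where, with $M\in\{A,B\}$ and $t\in\{\lambda,\mu\}$,
$$c_-=\min_{M,t}\Big\{\frac{t}{\|M^\dagger\|_2^2}+\frac{1-t}{\|M\|_2^2}\Big\},\qquad c_+=\max_{M,t}\big\{t\|M\|_2^2+(1-t)\|M^\dagger\|_2^2\big\}.$$
Later work on singular subspaces includes exact $\sin\Theta$ formulas [7] and exact condition numbers [10]. These also involve the singular values of the matrices themselves.

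The weights $c_\pm$ can make both sides of (1.2) uninformative. Let $R(\alpha,z)=\alpha vv^T$, where $v=(\sqrt{1-z^2},z)^T$. For $\varepsilon,h\in(0,1)$, take
$$A=R(\varepsilon^{-1},0)\oplus R(1,0)\oplus R(\varepsilon,0),\qquad B=R(\varepsilon^{-1},h\varepsilon)\oplus R(1,h)\oplus R(\varepsilon,h\varepsilon).\tag{1.3}$$
As $\varepsilon\to0$ we have $\mathscr C\to4h^2$. The two sides of (1.2) tend to $0$ and $\infty$ for every choice of the parameters.

We therefore ask what $E$ and $\widetilde E$ alone say about $\mathscr C$. Both have rank at most $N:=r+s$. Let $e_1\ge\dots\ge e_N$ and $\tilde e_1\ge\dots\ge\tilde e_N$ be their $N$ largest singular values, padded with zeros if necessary. We prove that
$$2\sum_{i=1}^Ne_i\tilde e_{N+1-i}\le\mathscr C\le2\sum_{i=1}^Ne_i\tilde e_i .\tag{1.4}$$
For (1.3), the lower bound is exact and the upper bound is within a factor $2$. In other cases (1.2), which uses additional data, can be tighter.

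Our main purpose is to find the limit of such estimates. Let $N=2r$, and let $a,b\in\mathbb R^N$ be positive and nonincreasing. The best bounds implied by entrywise estimates of the singular values are
$$\mathcal U(a,b)=\sup\{\mathscr C: e\le a,\ \tilde e\le b\},\qquad \mathcal L(a,b)=\inf\{\mathscr C: e\ge a,\ \tilde e\ge b\}.\tag{1.5}$$
Here $(A,B)$ ranges over all pairs of rank-$r$ matrices of any common size.

If every entry of $a$ and of $b$ has even multiplicity, the formulas in (1.4) give $\mathcal L$ exactly whenever it is finite, and they give $\mathcal U$ exactly whenever $a_1b_1\le1$. Without the multiplicity assumption, both functions are NP-hard to evaluate. Thus, unless $\mathrm P=\mathrm{NP}$, no refinement of (1.4) that can be evaluated to a requested number of digits in polynomial time is optimal for all data. To our knowledge, (1.4) and these optimality and hardness results are new.

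Section 2 collects the singular value inequalities and identities that we need. Section 3 proves the bounds, their sharpness, and the two hardness theorems. Section 4 compares (1.4) with the earlier estimates on explicit examples.

## 2 Preliminaries

Products and powers of vectors are entrywise. The nonincreasing and nondecreasing rearrangements of $x$ are $x^\downarrow$ and $x^\uparrow$. For nonnegative vectors of equal length, $x\prec_{\log}y$ means that $\prod_{i\le k}x_i^\downarrow\le\prod_{i\le k}y_i^\downarrow$ for all $k$, with equality for the full products. It implies $\sum_{i\le k}x_i^\downarrow\le\sum_{i\le k}y_i^\downarrow$ for all $k$ [1, Chapter II].

The first two lemmas are classical.

**Lemma 2.1.** *Let $X$ and $Y$ be square matrices.*

(i) *If they have the same order and $\mathcal I$ is a set of $k$ indices, then*
$$\prod_{i\in\mathcal I}\sigma_i(XY)\le\prod_{j=1}^k\sigma_j(X)\prod_{i\in\mathcal I}\sigma_i(Y),$$
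*and the same bound holds for $YX$. In particular, $\sigma(XY)\prec_{\log}\sigma(X)\sigma(Y)$. Also, $\sigma_{2i-1}(XY)\le\sigma_i(X)\sigma_i(Y)$.*

(ii) *For every $Z$ of compatible size, $\sigma(X\oplus Y)\prec_{\log}\sigma\begin{pmatrix}Z&X\\Y&0\end{pmatrix}$.*

Part (i) consists of the Gel'fand–Naimark inequality [1, Theorem III.4.5] and [5, Theorem 3.3.16]. For (ii), exchange the block columns and apply the SVDs of $X$ and $Y$. The result is triangular with $\sigma(X),\sigma(Y)$ on its diagonal, so Weyl's product inequalities [5, Section 3.3] apply.

**Lemma 2.2.** *Let $\Lambda$ be a real diagonal matrix whose successive diagonal entries decrease by at least $\gamma>0$. If $Z$ is Hermitian and $\|Z\|_2<\gamma/4$, then the $i$th largest eigenvalue of $\Lambda+Z$ is within $2\|Z\|_2^2/\gamma$ of $\Lambda_{ii}+Z_{ii}$.*

This is the quadratic residual bound [8, Section 11.7], applied to the $i$th coordinate vector. The residual has norm at most $\|Z\|_2$, and all other eigenvalues are farther than $\gamma/2$ from the Rayleigh quotient.

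We may assume that $m=n=N$. To see this, append zero rows and columns, and then restrict to $N$-dimensional subspaces containing both column spaces and both row spaces. This does not change $e$, $\tilde e$, or $\mathscr C$.

Take compact SVDs $A=U_1\Sigma V_1^*$ and $B=\widetilde U_1\widetilde\Sigma\widetilde V_1^*$. Complete the four factors to unitary matrices $U=(U_1,U_2)$, $V=(V_1,V_2)$, $\widetilde U=(\widetilde U_1,\widetilde U_2)$, and $\widetilde V=(\widetilde V_1,\widetilde V_2)$. Define the square contractions
$$K=U_2^*\widetilde U_1\in\mathbb C^{s\times s},\qquad L=V_1^*\widetilde V_2\in\mathbb C^{r\times r}.$$
We use the same block forms as Xu [11]:
$$U^*E\widetilde V=\begin{pmatrix}*&-\Sigma L\\K\widetilde\Sigma&0\end{pmatrix},\qquad U^*\widetilde E^*\widetilde V=\begin{pmatrix}*&-\Sigma^{-1}L\\K\widetilde\Sigma^{-1}&0\end{pmatrix}.\tag{2.1}$$
Set
$$\Delta=P_B-P_A,\qquad\Delta'=P_{B^*}-P_{A^*},\qquad\omega=\sigma(K\oplus L)^2\in[0,1]^N .$$

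The next lemma recalls how these quantities depend on the principal angles.

**Lemma 2.3.** *Let $\theta_i$ and $\varphi_i$, $1\le i\le\min\{r,s\}$, be the principal angles between the column spaces and between the row spaces, respectively. Then $\omega$ consists of the numbers $\sin^2\theta_i$, the numbers $\sin^2\varphi_i$, and $|s-r|$ ones. The list $\sigma(\Delta\oplus\Delta')^2$ is $\omega$ with each entry repeated twice. Consequently,*
$$\frac{\mathscr C}2=\sum_i\omega_i=\|K\|_F^2+\|L\|_F^2=N-\|U_1^*\widetilde U_1\|_F^2-\|V_1^*\widetilde V_1\|_F^2 .\tag{2.2}$$

*Proof.* The matrices $M=U_1^*\widetilde U_1$ and $M'=V_1^*\widetilde V_1$ have singular values $\cos\theta_i$ and $\cos\varphi_i$. The first claim follows from $K^*K=I_s-M^*M$ and $LL^*=I_r-M'M'^*$. Next,
$$\Delta^2=P_A(I-P_B)P_A+(I-P_A)P_B(I-P_A),$$
so $U^*\Delta^2U=(I_r-MM^*)\oplus KK^*$. Hence $\sigma(\Delta)$ consists of $|s-r|$ ones and two copies of each $\sin\theta_i$. The same argument applies to $\Delta'$. ∎

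Put $F=(U_1,\widetilde U_1)$, $G=(V_1,\widetilde V_1)$, $D=(-\Sigma)\oplus\widetilde\Sigma$, and $J=(-I_r)\oplus I_s$. Then
$$E=FDG^*,\qquad\widetilde E=GD^{-1}F^*,\qquad\Delta=FJF^*,\qquad\Delta'=GJG^*.\tag{2.3}$$
Our lower bounds rest on the following identity. It is a close relative of the Fill–Fishkind formula [3] for the Moore–Penrose inverse of a rank-additive sum.

**Lemma 2.4.** *If $F$ and $G$ are invertible, then $\widetilde E=\Delta'E^{-1}\Delta$.*

*Proof.* By (2.3), $G^*E^{-1}F=D^{-1}$. Therefore $\Delta'E^{-1}\Delta=GJD^{-1}JF^*=\widetilde E$. ∎

The extremal pairs will be direct sums of $2\times2$ blocks.

**Lemma 2.5.** *Given $\xi,\zeta>0$ and $0<\tau\le1$, there are real $2\times2$ matrices $A,B$ of rank one such that $E$ has singular values $\xi,\zeta$, the matrix $\widetilde E$ has singular values $\tau/\xi,\tau/\zeta$, and $\omega=(\tau,\tau)$.*

*Proof.* Choose real unit vectors $u,v$ with $(u^Tv)^2=1-\tau$. Choose $\alpha,\beta>0$ with $\beta-\alpha=\xi-\zeta$ and $\alpha\beta=\xi\zeta/\tau$. Let $A=\alpha uu^T$ and $B=\beta vv^T$.

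The symmetric matrix $E$ has trace $\xi-\zeta$ and determinant $-\xi\zeta$, so its eigenvalues are $\xi$ and $-\zeta$. Both principal angles have squared sine $\tau$, so $\Delta=\Delta'$ is $\sqrt\tau$ times an orthogonal matrix. Lemma 2.4 now gives $\sigma(\widetilde E)$. ∎

## 3 Main results

We first prove a stronger form of (1.4) and examine its sharpness. We then turn to the complexity of the functions in (1.5).

### 3.1 Combined upper and lower bounds

**Theorem 3.1.** *Let $A\in\mathbb C_r^{m\times n}$ and $B\in\mathbb C_s^{m\times n}$. With all lists of length $N=r+s$,*
$$e\,\tilde e^{\uparrow}\ \prec_{\log}\ \sigma(\Delta)\sigma(\Delta')\ \prec_{\log}\ \omega\ \prec_{\log}\ e\,\tilde e .\tag{3.1}$$
*In particular, (1.4) holds, and $e_i\tilde e_{N+1-i}\le1$ for every $i$.*

*Proof.* Suppose first that $F$ and $G$ are invertible. Apply Lemma 2.1(i) twice to the identity of Lemma 2.4. For every set $\mathcal I$ of $k$ indices, this gives
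$$\prod_{i\in\mathcal I}\tilde e_i\le\prod_{j=1}^k\sigma_j(\Delta)\sigma_j(\Delta')\prod_{i\in\mathcal I}\frac1{e_{N+1-i}},$$
with equality for $k=N$. This is the first relation.

In general, arbitrarily small changes of the isometries $\widetilde U_1,\widetilde V_1$ make $F$ and $G$ invertible. With $D$ fixed, all matrices in (2.3) vary continuously, so the relation passes to the limit.

The product $\prod_{j\le k}\sigma_j(\Delta)\sigma_j(\Delta')$ is at most the product of the $2k$ largest singular values of $\Delta\oplus\Delta'$, with equality for $k=N$. By Lemma 2.3, the latter product is $\omega_1\cdots\omega_k$. This proves the second relation.

For the third, define
$$x=\sigma(K\widetilde\Sigma\oplus\Sigma L),\qquad y=\sigma(K\widetilde\Sigma^{-1}\oplus\Sigma^{-1}L).\tag{3.2}$$
By (2.1) and Lemma 2.1(ii),
$$x\prec_{\log}e,\qquad y\prec_{\log}\tilde e.\tag{3.3}$$
Since $KK^*=(K\widetilde\Sigma)(K\widetilde\Sigma^{-1})^*$ and $L^*L=(\Sigma^{-1}L)^*(\Sigma L)$, we also have
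$$\sigma(K)^2\prec_{\log}\sigma(K\widetilde\Sigma)\sigma(K\widetilde\Sigma^{-1}),\qquad\sigma(L)^2\prec_{\log}\sigma(\Sigma L)\sigma(\Sigma^{-1}L).\tag{3.4}$$
Thus $\omega_1\cdots\omega_k$ is at most a product of $k$ entries of $x$ and $k$ entries of $y$. By (3.3), it is at most $\prod_{i\le k}e_i\tilde e_i$, with equality for $k=N$.

The final assertions follow from (2.2) and $\omega_1\le1$. ∎

Taking square roots in (3.1) and using Lemma 2.3 gives two-sided bounds for every unitarily invariant norm of $\Delta\oplus\Delta'$.

The two sides of (1.4) are close whenever $E$ has rank $N$ and is well conditioned, however ill conditioned $A$ and $B$ may be.

**Corollary 3.1.** *If $\operatorname{rank}E=r+s$, then the ratio of the upper bound to the lower bound in (1.4) is at most $\min\{e_1/e_N,\ \tilde e_1/\tilde e_N\}$.*

*Proof.* By (2.3), $\widetilde E$ also has rank $N$. Both sums in (1.4) lie between $e_N\sum_i\tilde e_i$ and $e_1\sum_i\tilde e_i$. The same is true with $e$ and $\tilde e$ exchanged. ∎

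**Remark 3.1.** Neither (1.2) nor (1.4) is always tighter. The upper bound in (1.2) vanishes for $B=2A$, whereas ours does not. Our lower bound is positive exactly when $\operatorname{rank}E+\operatorname{rank}\widetilde E>N$.

If one also uses the norms of the blocks in (2.1), as in [11, Theorem 3.3], the proof gives an upper bound that is never worse than (1.2). Put
$$\beta=\|K\widetilde\Sigma\|_F\|K\widetilde\Sigma^{-1}\|_F+\|\Sigma L\|_F\|\Sigma^{-1}L\|_F,$$
and define $\beta'$ by exchanging $A$ and $B$. Then (3.4) gives $\mathscr C\le\beta+\beta'$. The proof of [11, Theorem 3.6] shows that $\Phi(\lambda)=\lambda\sum_ix_i^2+(1-\lambda)\sum_iy_i^2$. Moreover,
$$\|K\widetilde\Sigma^{-1}\|_F\le\|B^\dagger\|_2^2\|K\widetilde\Sigma\|_F,\qquad\|K\widetilde\Sigma\|_F\le\|B\|_2^2\|K\widetilde\Sigma^{-1}\|_F,$$
and likewise for $L$ and $A$. Hence $c_-\beta\le\Phi(\lambda)$ and, by symmetry, $c_-\beta'\le\Psi(\mu)$.

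### 3.2 Sharpness

For the rest of Section 3, let $s=r$ and $N=2r$. Given positive nonincreasing $a,b\in\mathbb R^N$, write
$$p_i=a_ib_i,\qquad\tau_i=a_ib_{N+1-i}.$$

**Theorem 3.2.** (i) *If $p_1\le1$, then*
$$4\sum_{j=1}^rp_{2j}\le\mathcal U(a,b)\le2\sum_{i=1}^Np_i .$$

(ii) *A pair with $e\ge a$ and $\tilde e\ge b$ exists if and only if $\max_i\tau_i\le1$. In that case,*
$$2\sum_{i=1}^N\tau_i\le\mathcal L(a,b)\le4\sum_{j=1}^r\tau^\downarrow_{2j-1}.$$

(iii) *Without any restriction on $p_1$,*
$$\frac34\sum_{i=1}^N\min\{1,p_i\}\le\mathcal U(a,b)\le8\sum_{i=1}^N\min\{1,p_i\}.$$

*In particular, if $a_{2j-1}=a_{2j}$ and $b_{2j-1}=b_{2j}$ for all $j$, then equality holds throughout (i) and (ii), under their respective hypotheses. It is attained by real pairs with $e=a$ and $\tilde e=b$, for which $\omega=p$ in (i) and $\omega=\tau^\downarrow$ in (ii).*

*Proof.* Theorem 3.1 gives the upper bound in (i), the lower bound in (ii), and the necessity of $\max_i\tau_i\le1$.

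For (i), take the direct sum of the pairs in Lemma 2.5 with $(\xi,\zeta,\tau)=(a_{2j},a_{2j},p_{2j})$, $1\le j\le r$. The $j$th block of $\widetilde E$ has the double singular value $b_{2j}$. Thus $e\le a$, $\tilde e\le b$, and $\mathscr C=4\sum_jp_{2j}$.

For (ii), sort the indices by decreasing $\tau_i$ and group them into consecutive pairs. For a pair $(i,k)$ with $\tau_i\ge\tau_k$, use Lemma 2.5 with $(\xi,\zeta,\tau)=(a_i,a_k,\tau_i)$. The corresponding singular values of $\widetilde E$ are $b_{N+1-i}$ and $\tau_i/a_k\ge b_{N+1-k}$. The direct sum has $e=a$, $\tilde e\ge b$, and $\mathscr C=4\sum_j\tau^\downarrow_{2j-1}$.

When the entries of $a$ and $b$ are paired, so are those of $p$ and $\tau$. The same constructions then prove the last assertion.

For (iii), put $q_i=\min\{1,p_i\}$. By (2.1), $\sigma_i(K\widetilde\Sigma)\le e_i$ and $\sigma_i(K\widetilde\Sigma^{-1})\le\tilde e_i$. Lemma 2.1(i) gives
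$$\sigma_{2i}(K)^2\le\sigma_{2i-1}(K)^2\le q_i,$$
where singular values with an index above $r$ are zero. The same holds for $L$, and the upper bound follows from (2.2).

For the lower bound, take the direct sum over $1\le i\le r$ of
$$A_i=\sqrt{\frac{a_i}{b_i}}\begin{pmatrix}1\\0\end{pmatrix},\qquad B_i=\sqrt{\frac{a_i}{b_i}}\begin{pmatrix}\cos\theta_i\\\sin\theta_i\end{pmatrix},\qquad 4\sin^2\frac{\theta_i}2=q_i .$$
Then $e\le a$, $\tilde e\le b$, and $\mathscr C=2\sum_{i\le r}q_i(1-q_i/4)\ge\frac34\sum_{i\le N}q_i$. ∎

**Remark 3.2.** Consider any bound $f(e,\tilde e)$, valid for all pairs, that doubles when each entry of both lists is repeated twice. Sums of squared Frobenius norms with spectral norm coefficients scale in this way. Apply Theorem 3.2 to the repeated lists of any pair with $\operatorname{rank}E=r+s$. If $f$ is a lower bound, it cannot exceed the lower bound in (1.4). If $f$ is an upper bound and $e_1\tilde e_1\le1$, it cannot fall below the upper bound in (1.4).

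The intervals in (i) and (ii) have lengths at most $2p_1$ and $2\max_i\tau_i$. Thus, under those hypotheses, each formula in (1.4) is optimal up to its largest term. We now show that finding the remaining correction is NP-hard.

### 3.3 Hardness of the best upper bound

Both reductions start from the following problem. Given positive integers $w_1,\dots,w_N$ with $N=2r$ and sum $W$, decide whether there is a *balanced set*, that is, a set $S$ with
$$|S|=r,\qquad\sum_{i\in S}w_i=\frac W2 .$$
This problem is NP-hard. Indeed, given an instance of Partition [4] with $r$ numbers, append $r$ zeros and then add one to every number. All rational inputs below are written in binary.

**Theorem 3.3.** *It is NP-hard to decide, given positive nonincreasing rational vectors $a,b$ and a rational number $c$, whether $\mathcal U(a,b)\ge c$. This remains true if $a_1$ and $b_1$ are required to lie below any fixed positive constant.*

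*Proof.* Put
$$\varepsilon=\frac1{32N\,64^NW^2},\qquad\nu=\varepsilon W,\qquad\delta=16^N\nu^2=\frac{\varepsilon}{32N4^N}.$$
Let $h$ be the smaller of $\varepsilon$ and a fixed positive rational below the prescribed constant. Define
$$a_i=h2^{-i}(1+\varepsilon w_i),\qquad b_i=\frac{h2^{-i}}{1+\varepsilon w_i}.$$
These vectors are decreasing and have polynomial bit length. They satisfy $a_1,b_1\le h$ and $p_i=h^24^{-i}$.

For a pair with $e\le a$ and $\tilde e\le b$, call $\ell=\sum_ip_i-\mathscr C/2\ge0$ its *loss*. We prove two statements.

(a) If a balanced set exists, then some such pair has $\ell\le\delta h^2$.

(b) If some such pair has $\ell\le2\delta h^2$, then a balanced set exists.

The theorem follows by taking $c=2\sum_ip_i-3\delta h^2$.

*Proof of (a).* Let $S_1$ be balanced and let $S_2$ be its complement. For $j=1,2$, put
$$D_j=\operatorname{diag}(2^{-i})_{i\in S_j},\qquad z_j=(\sqrt{w_i})_{i\in S_j},\qquad H_j=I+\varepsilon z_jz_j^T .$$
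Since $z_1,z_2\in\mathbb R^r$ have equal length, there is an orthogonal $Q$ with $Qz_2=z_1$. Hence
$$X:=H_1Q=QH_2,\qquad X^{-T}=H_1^{-1}Q=QH_2^{-1}.$$
Let $\hat h=h/\sqrt{1+\delta}$ and $C_j=(I-\hat h^2D_j^2/4)^{1/2}$. Define
$$A=\begin{pmatrix}C_1\\-\hat hD_1/2\end{pmatrix}X\begin{pmatrix}C_2\\-\hat hD_2/2\end{pmatrix}^{T},\qquad B=\begin{pmatrix}C_1\\\hat hD_1/2\end{pmatrix}X\begin{pmatrix}C_2\\\hat hD_2/2\end{pmatrix}^{T}.$$
The four block columns are isometries. Therefore $A$ and $B$ have rank $r$, and
$$E=\hat h\begin{pmatrix}0&C_1XD_2\\D_1XC_2&0\end{pmatrix},\qquad\widetilde E^T=\hat h\begin{pmatrix}0&C_1X^{-T}D_2\\D_1X^{-T}C_2&0\end{pmatrix}.$$
Since $\|C_j\|_2\le1$, it follows that
$$e\le\hat h\,\sigma(D_1H_1\oplus D_2H_2),\qquad\tilde e\le\hat h\,\sigma(D_1H_1^{-1}\oplus D_2H_2^{-1}).\tag{3.5}$$

For $t\ge0$ we have $1\pm2t\le(1+t)^{\pm2}\le1\pm2t+3t^2$. As $\|H_j-I\|_2=\nu/2$, this gives
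$$(H_j^{\pm2})_{ii}\le(1+\varepsilon w_i)^{\pm2}+\nu^2\qquad(i\in S_j).$$
Apply Lemma 2.2 with $\Lambda=D_j^2$, $\gamma=4^{-N}$, and $Z=D_j(H_j^{\pm2}-I)D_j$. Here $\|Z\|_2\le\nu/2<\gamma/4$. The eigenvalue of $D_jH_j^{\pm2}D_j$ corresponding to $i\in S_j$ is therefore at most
$$4^{-i}\big[(1+\varepsilon w_i)^{\pm2}+\nu^2\big]+\tfrac12\,4^N\nu^2\le4^{-i}(1+\varepsilon w_i)^{\pm2}(1+\delta).$$
In the last step we used $(1+\nu)^2(1+16^N/2)\le16^N$. By (3.5), $e\le a$ and $\tilde e\le b$.

The cosines of the principal angles, taken over both pairs of subspaces, are $1-\hat h^24^{-i}/2$ for $1\le i\le N$. Since $h^2\le\delta$,
$$\frac{\mathscr C}2=\sum_i\hat h^24^{-i}\Big(1-\frac{\hat h^24^{-i}}4\Big)\ge(1-2\delta)\sum_ip_i .$$
As $\sum_ip_i\le h^2/3$, we obtain $\ell\le\delta h^2$.

*Proof of (b).* Put $g=h2^{-N-1}$ and $\eta=\varepsilon/(4N)$. Then $\eta\le2^{-N-2}$, and the hypothesis reads $\ell\le\eta g^2$. With $a_{N+1}=b_{N+1}=0$, the bound $\nu\le1/10$ gives
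$$a_k-a_{k+1}\ge g,\qquad b_k-b_{k+1}\ge g\qquad(1\le k\le N).$$

Let $x,y$ be as in (3.2), and let $S$ be the set of positions occupied by $\sigma(K\widetilde\Sigma)$ in $x$. Define a permutation $\pi$ by sending the position of $\sigma_j(K\widetilde\Sigma)$ in $x$ to that of $\sigma_j(K\widetilde\Sigma^{-1})$ in $y$, and likewise for the two $L$ blocks. By (3.4),
$$\|K\|_F^2\le\sum_{i\in S}x_iy_{\pi(i)},\qquad\|L\|_F^2\le\sum_{i\notin S}x_iy_{\pi(i)}.\tag{3.6}$$
By (3.3), the partial sums of $x$ and $y$ are bounded by those of $a$ and $b$. Rearrangement and summation by parts now yield
$$\frac{\mathscr C}2\le\sum_ix_iy_{\pi(i)}\le\sum_ix_iy_i\le\sum_ix_ib_i\le\sum_ia_ib_i .\tag{3.7}$$
Each inequality in this chain has slack at most $\eta g^2$.

The last slack equals $\sum_k(b_k-b_{k+1})T_k$, where $T_k=\sum_{i\le k}(a_i-x_i)\ge0$. Hence $0\le T_k\le\eta g$ for all $k$. Taking differences, and arguing symmetrically for $y$, we get
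$$|x_i-a_i|\le\eta g,\qquad|y_i-b_i|\le\eta g\qquad(1\le i\le N).\tag{3.8}$$
In particular, $x$ and $y$ are positive, and their successive entries differ by at least $3g/4$. If $\pi$ had an inversion, exchanging that pair would increase $\sum_ix_iy_{\pi(i)}$ by at least $9g^2/16>\eta g^2$. This contradicts the bound on the slack in (3.7). Thus $\pi$ is the identity.

We next show that $\|K\|_F$ determines $S$. The slacks in (3.6) add up to at most $\eta g^2$. Together with (3.8), this gives
$$\Big|\,\|K\|_F^2-\sum_{i\in S}p_i\Big|\le\eta g^2+\eta g\sum_i(a_i+b_i)+N\eta^2g^2\le3\eta gh<2g^2 .\tag{3.9}$$
The subset sums of $(p_i)$ are distinct integer multiples of $p_N=4g^2$. So only one set $S$ satisfies (3.9).

Now exchange $A$ and $B$, and mark the resulting objects with primes. The lists $e,\tilde e$ and the loss are unchanged, and
$$\|K'\|_F^2=r-\|U_1^*\widetilde U_1\|_F^2=\|K\|_F^2 .$$
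Hence $S'=S$, the permutation $\pi'$ is the identity, and $x',y'$ also satisfy (3.8). Taking determinants of the invertible matrices $K'\Sigma^{\pm1}$ and $\Sigma^{\pm1}L$, we find
$$\prod_{i\in S}\frac{x_i'}{y_i'}=(\det\Sigma)^2=\prod_{i\notin S}\frac{x_i}{y_i}.$$

By (3.8), the logarithm of each of the $2N$ entries appearing here is within $2\eta$ of the corresponding $\log a_i$ or $\log b_i$. Since $a_i/b_i=(1+\varepsilon w_i)^2$,
$$\Big|\sum_{i\in S}\log(1+\varepsilon w_i)-\sum_{i\notin S}\log(1+\varepsilon w_i)\Big|\le2N\eta=\frac\varepsilon2 .$$
Finally, $|\log(1+t)-t|\le t^2/2$ for $t\ge0$, so
$$\Big|\sum_{i\in S}w_i-\sum_{i\notin S}w_i\Big|\le\frac12+\frac{\varepsilon W^2}2<1 .$$
The left-hand side is an integer and $|S|=r$. Therefore $S$ is balanced. ∎

**Remark 3.3.** The matrices in (a) are real, and their nonzero singular values lie in $[1,1+\nu/2]$. Part (b) applies to all complex pairs. Hence Theorem 3.3 remains true if the supremum is restricted to real matrices with condition number at most $2$.

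### 3.4 Hardness of the best lower bound

Here the partition arises in a different way. List the singular triples of $A$ and $B$ together as $(d_i,u_i,v_i)$, with $d_1\ge\dots\ge d_N>0$. Then
$$E=\sum_i\pm d_iu_iv_i^*,\qquad\widetilde E=\sum_i\pm d_i^{-1}v_iu_i^*.$$
Define $g_{ii}=0$ and
$$g_{ij}=\frac{|u_i^*u_j|^2+|v_i^*v_j|^2}2\quad(i\ne j),\qquad\Gamma=\sum_{i,j}g_{ij}.$$
By (2.2),
$$\mathscr C=2N-2\Gamma.\tag{3.10}$$
The $g_{ij}$ are the edge weights of a bipartite graph, because they vanish when both triples belong to the same matrix. The following lemma shows that, for widely separated $d_i$ and small $\Gamma$, the lists $e,\tilde e$ nearly determine its weighted degrees.

**Lemma 3.1.** *Let $0<\nu\le1/16$. If $\Gamma\le\nu$ and $d_{i+1}\le2^{-N}\nu^2d_i$ for all $i<N$, then for every $i$,*
$$\Big|\log\frac{e_i}{d_i}+\sum_{j<i}g_{ij}\Big|\le4\nu^2,\qquad\Big|\log(d_i\tilde e_{N+1-i})+\sum_{j>i}g_{ij}\Big|\le4\nu^2 .$$

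*Proof.* For an index set $\mathcal I$, let $u_{\mathcal I}$ and $v_{\mathcal I}$ be the exterior products of the corresponding vectors. Put
$$d_{\mathcal I}=\prod_{i\in\mathcal I}d_i,\qquad n_{\mathcal I}=\|u_{\mathcal I}\|\,\|v_{\mathcal I}\|,\qquad\Gamma_{\mathcal I}=\sum_{i,j\in\mathcal I}g_{ij}.$$
The Gram determinant $\|u_{\mathcal I}\|^2$ equals $\det(I-M_{\mathcal I}^*M_{\mathcal I})$, where $M_{\mathcal I}$ is the possibly empty submatrix of $U_1^*\widetilde U_1$ selected by $\mathcal I$. The analogous formula holds for $v_{\mathcal I}$.

Thus $n_{\mathcal I}^2=\prod_l(1-\lambda_l)$ for nonnegative numbers $\lambda_l$ with sum $\Gamma_{\mathcal I}\le\nu$. Since $|\log(1-t)+t|\le t^2$ on $[0,1/2]$,
$$\sqrt{1-\nu}\le n_{\mathcal I}\le1,\qquad\big|\log n_{\mathcal I}+\Gamma_{\mathcal I}/2\big|\le\nu^2/2 .$$

Write $[k]=\{1,\dots,k\}$. The product $e_1\cdots e_k$ is the spectral norm of
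$$\wedge^kE=\sum_{|\mathcal I|=k}\pm d_{\mathcal I}u_{\mathcal I}v_{\mathcal I}^*.$$
There are fewer than $2^N$ terms, and $d_{\mathcal I}\le2^{-N}\nu^2d_{[k]}$ whenever $\mathcal I\ne[k]$. Hence $|e_1\cdots e_k/d_{[k]}-n_{[k]}|\le\nu^2$, and so
$$\Big|\log\frac{e_1\cdots e_k}{d_{[k]}}+\frac{\Gamma_{[k]}}2\Big|\le2\nu^2 .$$
Subtracting the cases $k=i$ and $k=i-1$ gives the first estimate. The second follows by applying the same argument to $\widetilde E$ with the indices reversed. ∎

**Theorem 3.4.** *It is NP-hard to decide, given positive nonincreasing rational vectors $a,b$ with $\max_i\tau_i\le1$ and a rational number $c$, whether $\mathcal L(a,b)\le c$.*

*Proof.* This time put
$$\varepsilon=\frac1{36W^3},\qquad\nu=\varepsilon W,\qquad\rho=2^{-N-1}\nu^2,$$
and define
$$a_i=\rho^i,\qquad b_{N+1-i}=\rho^{-i}(1-\varepsilon w_i).$$
These vectors are decreasing and have polynomial bit length. We have $\tau_i=1-\varepsilon w_i$ and $N\nu^2\le W\nu^2=\varepsilon/36$. Take $c=2N-2\nu+\varepsilon$.

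*Suppose that a balanced set $S$ exists.* Let $\varepsilon'=\varepsilon-8\nu^2>0$. Prescribe $g_{ij}=2\varepsilon'w_iw_j/W$ if exactly one of $i,j$ lies in $S$, and $g_{ij}=0$ otherwise. Then
$$\sum_jg_{ij}=\varepsilon'w_i,\qquad\Gamma=\varepsilon'W\le\nu .$$
The matrix $I+(\sqrt{g_{ij}})$ is positive definite, since its off-diagonal part has Frobenius norm $\sqrt\Gamma<1$. Choose real vectors $u_i$ with this Gram matrix, and set
$$d_i=\rho^i\exp\Big(\sum_{j<i}g_{ij}+4\nu^2\Big),\qquad A=\sum_{i\in S}d_iu_iu_i^T,\qquad B=\sum_{i\notin S}d_iu_iu_i^T .$$
The vectors in each sum are orthonormal. Thus $A$ and $B$ have rank $r$ and realize the prescribed $g_{ij}$.

Since $d_{i+1}/d_i\le\rho\exp(\nu)\le2\rho$, Lemma 3.1 applies. It gives $e_i\ge\rho^i=a_i$ and, because $w_i\ge1$,
$$\tilde e_{N+1-i}\ge\rho^{-i}\exp(-\varepsilon'w_i-8\nu^2)\ge\rho^{-i}\exp(-\varepsilon w_i)\ge b_{N+1-i}.$$
By (3.10),
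$$\mathcal L(a,b)\le2N-2\nu+16W\nu^2<c .$$

*Suppose that no balanced set exists.* Consider any pair with $e\ge a$ and $\tilde e\ge b$. By (1.4) and (3.10), $\Gamma\le N-\sum_i\tau_i=\nu\le1/16$. The inequality $e_i\tilde e_{N+1-i}\le1$ gives
$$\rho^i\le e_i\le\tfrac{16}{15}\rho^i .$$
The eigenvalues of $F^*F$ and $G^*G$ are within $\sqrt\Gamma\le1/4$ of $1$. Hence (2.3) implies $\frac34d_i\le e_i\le\frac54d_i$. It follows that $d_{i+1}/d_i\le2\rho$, so Lemma 3.1 applies again. Adding its two estimates, we get
$$\sum_jg_{ij}\le-\log(e_i\tilde e_{N+1-i})+8\nu^2\le-\log\tau_i+8\nu^2\le\varepsilon w_i+9\nu^2 .\tag{3.11}$$

The indices belonging to $A$ and those belonging to $B$ form two classes of size $r$. The degrees in each class sum to $\Gamma/2$. Since the classes are not balanced, one of them has total weight at most $(W-1)/2$. Summing (3.11) over that class gives $\Gamma\le\varepsilon(W-1)+9N\nu^2$. Consequently,
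$$\mathscr C\ge2N-2\nu+2\varepsilon-18N\nu^2\ge c+\frac\varepsilon2 .$$
Thus $\mathcal L(a,b)>c$. ∎

**Remark 3.4.** Both reductions use exponentially small gaps, so they concern evaluation to high accuracy. Approximation within constant factors is easy by Theorem 3.2. The reduction for $\mathcal L$ uses nearly orthogonal subspaces, and we do not know whether $\mathcal L$ is also hard for small perturbations. We have not determined $\mathcal U$ exactly for paired data with $a_1b_1>1$.

## 4 Numerical examples

All values in this section are obtained by exact calculation. For the block pair $A=R(\alpha,0)$, $B=R(\alpha,z)$, we have
$$\sigma(E)=(\alpha z,\alpha z),\qquad\sigma(\widetilde E)=(z/\alpha,z/\alpha),\qquad\mathscr C=4z^2 .$$
The four triple products in $\Phi$ and $\Psi$ vanish for such blocks, because $P(Q-P)Q=0$ for any projections $P,Q$.

**Example 4.1.** For the pair (1.3),
$$e=\tilde e=h(1,1,1,1,\varepsilon^2,\varepsilon^2),\qquad\mathscr C=4h^2(1+2\varepsilon^2).$$
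For all parameters, $\Phi(\lambda)=\Psi(\mu)=2h^2(2+\varepsilon^4)$, $c_-=\varepsilon^2$, and $c_+=\varepsilon^{-2}$. Table 1 lists the resulting bounds.

| Estimate | Lower bound for $\mathscr C/(4h^2)$ | Upper bound for $\mathscr C/(4h^2)$ |
|---|---|---|
| (1.1) and its refinement in [6] | none | $(2+\varepsilon^4)/\varepsilon^2$ |
| (1.2), any parameters | $\varepsilon^2(2+\varepsilon^4)$ | $(2+\varepsilon^4)/\varepsilon^2$ |
| (1.4) | $1+2\varepsilon^2$ | $2+\varepsilon^4$ |

*Table 1: Bounds in Example 4.1. The exact value is $1+2\varepsilon^2$.*

The second example shows that a large gap between upper and lower bounds can be unavoidable, even if all the data in (1.2) are added to ours.

**Example 4.2.** For $0<\varepsilon<1$, let
$$\begin{aligned}A&=R(\varepsilon^{-1},0)\oplus R(\varepsilon,0)\oplus R(1,0)\oplus R(1,0),\\B_1&=R(\varepsilon^{-1},\varepsilon)\oplus R(\varepsilon,\varepsilon)\oplus R(1,0)\oplus R(1,0),\\B_2&=R(\varepsilon^{-1},0)\oplus R(\varepsilon,0)\oplus R(1,1)\oplus R(1,\varepsilon^2).\end{aligned}$$
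The three matrices have the same singular values, with condition number $\kappa=\varepsilon^{-2}$. For both pairs $(A,B_1)$ and $(A,B_2)$, the four triple products vanish and
$$e=\tilde e=(1,1,\varepsilon^2,\varepsilon^2,0,0,0,0).$$
Nevertheless, $\mathscr C=8\varepsilon^2$ for the first pair, while $\mathscr C=4(1+\varepsilon^4)$ for the second. The latter value attains the upper bound in (1.4).

Consider any upper bound and any positive lower bound that depend only on the singular values of $A$, $B$, $E$, $\widetilde E$, and the four triple products. On these data they must differ by a factor of at least $(\kappa+\kappa^{-1})/2$.
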